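# Sharp Bounds on the VC Dimension of Unions of Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $f(k,d)$, the largest VC dimension attained by unions of $k$ concepts from a class of VC dimension $d$. The work of Blumer et al. [1], Eisenstat and Angluin [3], and Eisenstat [4] determines it up to a constant factor. By placing random chains of points along polynomial curves in a finite grid, we show that

$$f(k,d)=(d-1)k\log_2k+dk\log_2\log_2k+O(dk)$$

for all $k,d\ge2$, with an absolute implied constant. We also show that line segments in the plane fall short of $f(k,2)$ by $\Omega(k\log\log k)$.

## 1 Introduction

For a concept class $C$, let $T_k(C)=\{c_1\cup\dots\cup c_k:c_i\in C\}$, and let $f(k,d)$ be the largest VC dimension of $T_k(C)$ as $C$ ranges over the classes of VC dimension $d$. This function measures how much harder a class can become to learn when its concepts are combined. We write $\log$ for $\log_2$ and $\ln$ for the natural logarithm.

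Blumer et al. [1] count the labelings that $k$ concepts can produce and obtain $f(k,d)\le2dk\log 3k$. Reyzin [2] shatters a $4\times4$ grid with five line segments, which gives $f(k,d)\ge\frac85kd$ for infinitely many $k$ and $d$. Eisenstat and Angluin [3] use a random class to prove $f(k,d)=\Omega(dk\log k)$ for $d\ge5$, and they show that $f(k,1)=k$. Eisenstat [4] extends the lower bound to $d\ge2$. Csikós, Mustafa and Kupavskii [5] attain the same order with half-spaces in dimension at least four. These results leave a constant factor between the upper and lower bounds. We know of no published determination of the leading constant for any $d\ge2$.

Here we find the leading constant and the next term as well. Put

$$M(k,d)=(d-1)k\log k+dk\log\log k .$$

We prove that there is an absolute constant $k_0$ such that

$$M(k,d)-23dk\ \le\ f(k,d)\ \le\ M(k,d)+6dk\qquad\text{for all }k\ge k_0,\ d\ge2 .$$

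The upper bound holds for every $k\ge2$, and $M(k,d)=O(dk)$ when $k<k_0$. Hence $f(k,d)=M(k,d)+O(dk)$ for all $k,d\ge2$. Section 2 gives the construction and the lower bound. Section 3 gives the upper bound and shows that line segments cannot match the construction.

## 2 Lower Bounds on $f(k,d)$

We begin with the disjoint-universes argument of [2, Proposition 1].

**Proposition 1.** *We have $f(k,d_1+d_2)\ge f(k,d_1)+f(k,d_2)$. Also, if $C$ has VC dimension at most $d$, then $T_k(C)$ has VC dimension at most $f(k,d)$.*

*Proof.* For nonempty classes on disjoint domains, let $C_1\oplus C_2=\{c_1\cup c_2:c_i\in C_i\}$. This class shatters a set exactly when $C_1$ and $C_2$ shatter its two parts, so VC dimensions add. Moreover $T_k(C_1\oplus C_2)=T_k(C_1)\oplus T_k(C_2)$, which gives the first claim. For the second, raise the VC dimension of $C$ to $d$ by adding a power set. □

Proposition 1 will take care of large $d$. Until Proposition 8, we assume that $k$ is sufficiently large and that $2\le d\le3\ln k$. All asymptotic notation refers to $k\to\infty$ and is uniform in $d$ and in the sets under discussion.

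**Parameters.** Let $q$ be the power of two with $ke^{-\sqrt{\ln k}}\le q<2ke^{-\sqrt{\ln k}}$, and set

$$Q=\Big\lfloor\frac{M(k,d)-20dk}{q}\Big\rfloor,\qquad m=Qq,\qquad s=\frac{m\ln2}{k},\qquad \ell=\lceil30\ln k\rceil,\qquad \varepsilon=Q^{-1/4}.$$

Let $v$ be the power of two with $Q/(2d\ell)<v\le Q/(d\ell)$. Then

$$s=(d-1)\ln k+O(d\ln\ln k),\qquad Q=e^{(1+o(1))\sqrt{\ln k}} .$$

Thus $d$, $\ell$ and $s$ are $O(\ln^2k)$. Every fixed positive power of $Q$ exceeds every fixed power of $\ln k$, while $\ln Q=o(\ln k)$. In particular $d\ell\le v\le Q\le q$.

**The grid.** The set to be shattered is the grid $X=I\times\mathbb F_q$, where $I$ consists of $Q$ elements of $\mathbb F_q$. It has $m$ points. A *curve* is the graph over $I$ of a polynomial of degree less than $d$. There are $q^d$ curves, each has $Q$ points, and any two share at most $d-1$ points.

Since $d\ge2$, a uniformly random curve $B$ takes uniform and pairwise independent values in the columns. So for every $h:X\to\mathbb R$,

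$$\mathbb E\sum_{x\in B}h(x)=\frac1q\sum_{x\in X}h(x),\qquad \operatorname{Var}\sum_{x\in B}h(x)\le\frac1q\sum_{x\in X}h(x)^2. \tag{1}$$

Call $B$ *fair* for $W\subseteq X$ if $|B\cap W|/Q$ is within $\varepsilon$ of $|W|/m$. By (1) and Chebyshev's inequality, at most an $\varepsilon^2$ fraction of the curves are unfair for any given $W$.

**The class.** The *template* is a second grid $I'\times\mathbb F_v$, where $I'$ consists of $d\ell$ elements of $\mathbb F_v$ in a fixed order. Its *blocks* are the $v^d$ graphs of polynomials of degree less than $d$. We order each block by column and cut it into $d$ *chains* of $\ell$ consecutive points.

For each curve $B$, independently choose a uniformly random injection $\phi_B$ of the template into $B$. The images of blocks and chains are again called blocks and chains. Any two blocks in $X$ share at most $d-1$ points, whether they come from the same curve or from different curves.

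A *concept of a block* is a union of $d$ prefixes, possibly empty, one from each of its chains. The class $C$ consists of the concepts of all blocks, together with all singletons. It contains the empty set, so every union of at most $k$ concepts belongs to $T_k(C)$.

**Proposition 2.** *For every choice of the injections, $C$ has VC dimension at most $d$.*

*Proof.* Suppose a set $T$ of $d+1$ points is shattered. Then $T$ lies in a block $b$, and two of its points lie in the same chain, say $x$ before $y$. Some concept meets $T$ in exactly $T\setminus\{x\}$. This concept has at least $d\ge2$ points in $b$, so it is a concept of $b$. But every concept of $b$ that contains $y$ also contains $x$. □

We next cover the sets whose density is not close to $\frac12$. Let $H$ be the binary entropy function with natural logarithms, and let

$$F(z,r)=(z+r)\ln(z+r)-z\ln z-r\ln r=\int_0^r\ln(1+z/y)\,dy .$$

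This function is homogeneous of degree one, and it is increasing and concave in $r$. It satisfies $F(z,0)=0$ and $F((1-\rho)m,\rho m)=mH(\rho)$.

**Proposition 3.** *With probability $1-o(1)$, every $A\subseteq X$ whose density $\rho=|A|/m$ satisfies $|\rho-\frac12|\ge(\ln k)^{-1/5}$ is a union of at most $k$ concepts of $C$.*

*Proof.* Put $g=\ln(q^d/(8m))$. Then $g\le d\ln k$ and $g=s\,(1+O((\ln k)^{-1/2}))$.

Fix disjoint sets $N,R\subseteq X$ of sizes $z\ge m/10$ and $r\ge\sqrt\varepsilon\,m$, and let $t=\lfloor g/\ln(1+z/r)\rfloor$. We look for a concept that avoids $N$ and contains exactly $t$ points of $R$. Since $\ln(1+z/r)\ge z/(z+r)$, we have $t\le10d(\ln k)(z+r)/m$.

Let $B$ be fair for both $N$ and $R$. The image of one fixed template block under $\phi_B$ is a uniformly random sequence of $d\ell$ distinct points of $B$, and each initial part of this sequence is a concept. The number of its points in $N\cup R$ is hypergeometric, with a mean that is at least $2t$ and tends to infinity. By Chebyshev's inequality, this number is at least $t$ with probability $1-o(1)$. Given the positions of these points, the first $t$ of them all lie in $R$ with probability

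$$\prod_{i=0}^{t-1}\frac{|B\cap R|-i}{|B\cap(N\cup R)|-i}\ \ge\ \Big(\frac r{z+r}\Big)^t\big(1-O(\sqrt\varepsilon)\big)^t\ \ge\ (1-o(1))e^{-g}.$$

So $B$ supplies the desired concept with probability at least $e^{-g}/2$. At least half of the curves are fair for both sets, and all of these fail with probability at most $\exp(-q^de^{-g}/4)=e^{-2m}$. There are at most $3^m$ pairs $(N,R)$, so with probability $1-o(1)$ the desired concept exists for every pair. Assume that it does.

Case $\rho\le0.9$: Let $N=X\setminus A$, and let $R$ be the part of $A$ not yet covered. Add concepts as above while $r\ge\sqrt\varepsilon\,m$, and then finish with singletons. Each step before the singletons decreases $F(z,r)$ by at least

$$t\ln(1+z/r)\ge g-\ln(1+z/r)\ge g-\ln Q .$$

The number of concepts used is therefore at most

$$\frac{mH(\rho)}{g-\ln Q}+\sqrt\varepsilon\,m=k\Big(\frac{H(\rho)}{\ln2}+O\big((\ln k)^{-1/2}\big)\Big). \tag{2}$$

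This is at most $k$, because $H(\rho)\le\ln2-2(\rho-\frac12)^2\le\ln2-2(\ln k)^{-2/5}$.

Case $\rho>0.9$: Split $A$ into $\lfloor0.9m\rfloor$ points and the rest, and apply (2) to each part. This uses at most $(2H(0.1)/\ln2+o(1))k<0.95k$ concepts. □

The greedy method loses too much on the remaining sets, so for these we will choose all the concepts at once. Through Proposition 7, fix $A\subseteq X$ with density $\rho$ satisfying $|\rho-\frac12|<(\ln k)^{-1/5}$.

We first let each curve offer a single concept inside $A$. Call a block *live* if the first $\lfloor s/(2d)\rfloor$ points of each of its chains lie in $A$. If exactly one of the blocks placed in $B$ is live, let $\xi_B$ be the largest concept of that block contained in $A$. Otherwise let $\xi_B=\emptyset$. Each $\xi_B$ depends only on $\phi_B$, so these variables are independent.

A set $c$ is a *candidate* for $B$ if $B$ is fair for $A$, $c\subseteq A\cap B$, and $0.99s\le|c|\le1.01s$.

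**Proposition 4.** *If $c$ is a candidate for $B$, then*

$$\Pr(\xi_B=c)\ \ge\ \frac1s\Big(\frac Q{2000d}\Big)^d\binom Q{|c|}^{-1}.$$

*Proof.* Consider the integer vectors $a=(a_1,\dots,a_d)$ with sum $|c|$ such that $a_1+\dots+a_i$ is within $s/(5d)$ of $i|c|/d$ for every $i<d$. There are at least $(s/(5d))^{d-1}$ of them. Their entries lie between $0.59s/d$ and $1.41s/d<\ell$.

For such a vector $a$ and a template block $b$, let $E_{a,b}$ be the event that the following three conditions hold:

1. The map $\phi_B$ sends the union of the prefixes of $b$ of lengths $a_1,\dots,a_d$ onto $c$.
2. It sends the next point of each chain of $b$ outside $A$.
3. No other block placed in $B$ is live.

The first condition has probability $\binom Q{|c|}^{-1}$. Given the first, the second has probability at least $((|B\setminus A|-d)/Q)^d\ge3^{-d}$.

Now condition on the images of these $|c|+d$ points. For another block to be live, at least $d\lfloor s/(2d)\rfloor-d\ge s/3$ specified template points outside $b$ must be sent into $A$. This has probability at most

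$$\Big(\frac{|B\cap A|}{Q-|c|-d}\Big)^{s/3}\le0.6^{s/3}.$$

Since $d\ln v=o(s)$, a union bound shows that the third condition has conditional probability at least $\frac12$.

On $E_{a,b}$, the block $b$ is the unique live block, and $a$ lists the lengths of its longest prefixes inside $A$. So these events are disjoint, and each implies $\xi_B=c$. Summing over them,

$$\binom Q{|c|}\Pr(\xi_B=c)\ \ge\ \frac{v^d}{2\cdot3^d}\Big(\frac s{5d}\Big)^{d-1}\ \ge\ \frac1s\Big(\frac{vs}{15d}\Big)^d .$$

The claim follows from $v\ge Q/(2d\ell)$ and $s/(d\ell)\ge1/64$. □

We must assemble a cover of $A$ from these offers, with failure probability much smaller than $2^{-m}$. The next proposition is a general tool for this. The first half of its proof follows the planting argument of Mossel, Niles-Weed, Sun and Zadik [6].

The second half uses Talagrand's inequality [7, Theorem 4.1.1]. For a nonempty event $\Omega$ in a finite product probability space, define

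$$d_T(x,\Omega)=\sup_{w\ge0,\ \|w\|_2\le1}\ \min_{y\in\Omega}\sum_{i:x_i\ne y_i}w_i .$$

The inequality states that $\Pr(\Omega)\Pr(d_T(\cdot,\Omega)\ge u)\le e^{-u^2/4}$ for all $u\ge0$.

Let $\xi=(\xi_i)$ be any finite family of independent random variables with finite ranges. A *pattern* is a set $S$ of pairs $(i,c)$ with distinct indices $i$. An outcome $x$ *matches* the pair $(i,c)$ if $x_i=c$, and it matches a pattern if it matches all of its pairs. Write $\pi(S)=\prod_{(i,c)\in S}\Pr(\xi_i=c)$.

**Proposition 5.** *Let $1\le t\le n$ be integers, and let $\sigma$ be a random pattern whose law $\nu$ is supported on patterns $\tau$ with $|\tau|\le n$ and $\pi(\tau)>0$. Suppose that*

$$\binom n{|S|}\,\nu(S\subseteq\sigma)\le n^{-3}\pi(S)\qquad\text{for every pattern $S$ with }t\le|S|\le n. \tag{3}$$

*Let $\Delta\ge16t$. Then, with probability at least $1-2\exp(-\Delta^2/(128t))$, the outcome $\xi$ matches all but at most $\Delta$ pairs of some pattern in the support of $\nu$.*

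*Proof.* Draw $\sigma$ independently of $\xi$. Obtain $\zeta$ from $\xi$ by setting coordinate $i$ to $c$ for every $(i,c)\in\sigma$. Then $\Pr(\zeta=x)=Z(x)\Pr(\xi=x)$, where

$$Z(x)=\sum_{\tau\text{ matched by }x}\frac{\nu(\tau)}{\pi(\tau)} .$$

It follows that $\Pr(Z(\zeta)<1/n)\le1/n$. Given $\zeta=x$, the pattern $\sigma$ equals each $\tau$ matched by $x$ with probability $\nu(\tau)/(\pi(\tau)Z(x))$. Draw $\sigma'$ from this conditional law, independently of $\sigma$ given $\zeta$.

Given $\sigma=\tau$, the probability that $\zeta$ matches $\tau'$ is either $0$ or $\pi(\tau'\setminus\tau)$. Therefore

$$\Pr\big(|\sigma\cap\sigma'|\ge t,\ Z(\zeta)\ge\tfrac1n\big)\le n\sum_{|\tau\cap\tau'|\ge t}\frac{\nu(\tau)\nu(\tau')}{\pi(\tau\cap\tau')}\le n\sum_\tau\nu(\tau)\sum_{S\subseteq\tau,\ |S|\ge t}\frac{\nu(S\subseteq\sigma)}{\pi(S)} .$$

By (3), this is at most $1/n$. Hence $\mathbb E|\sigma\cap\sigma'|\le(t-1)+n\cdot\frac2n\le2t$.

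Let $w_i(x)$ be the probability that index $i$ occurs in $\sigma$, given $\zeta=x$. Since $\zeta$ matches both $\sigma$ and $\sigma'$, an index common to both gives a pair common to both. So

$$\mathbb E\sum_iw_i(\zeta)^2=\mathbb E\sum_{i\text{ occurs in }\sigma}w_i(\zeta)=\mathbb E|\sigma\cap\sigma'|\le2t .$$

By Markov's inequality, with probability at least $\frac12$ we have both

$$\sum_iw_i(\zeta)^2\le8t\qquad\text{and}\qquad\sum_{i:\xi_i\ne\zeta_i}w_i(\zeta)\le8t. \tag{4}$$

Let $\Omega$ be the set of outcomes for which the conclusion fails, and assume it is nonempty. Each $y\in\Omega$ fails to match more than $\Delta$ pairs of every pattern in the support of $\nu$. Averaging over the conditional law of $\sigma$ given $\zeta$ shows that $\sum_{i:y_i\ne\zeta_i}w_i(\zeta)>\Delta$.

When (4) holds, we get $\sum_{i:y_i\ne\xi_i}w_i(\zeta)\ge\Delta-8t\ge\Delta/2$ for every $y\in\Omega$. Thus $d_T(\xi,\Omega)\ge\Delta/\sqrt{32t}$ with probability at least $\frac12$, and Talagrand's inequality gives the result. □

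We now build a random pattern of candidates that covers almost all of $A$. It comes from an auxiliary experiment that does not involve the injections. Put

$$\bar p=\frac qk\ln\frac1{1-\rho},\qquad\text{so that}\qquad\bar pQ=(1+o(1))s .$$

Independently for each curve $B$, do the following:

1. Make $B$ *active* with probability $k/q^d$.
2. If $B$ is active, draw $p_B$ uniformly from $[0.995\bar p,1.005\bar p]$. Otherwise set $p_B=0$.
3. Form $c_B\subseteq B$ by keeping each point of $B$ independently with probability $p_B$.

Let $Y=\bigcup_Bc_B$. A point is *private* to $B$ if it lies in $c_B$ and in no other $c_{B'}$. Call $B$ *useful* if $c_B$ is a candidate for $B$ and at least $0.49s$ points are private to $B$.

Call the vector $p=(p_B)$ *regular* if it has the following three properties.

- **(R1)** The number of active curves is within $\varepsilon k$ of $k$, and at most $\varepsilon k$ of them are unfair for $A$.
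- **(R2)** For every $x\in X$, the sum $\sum_{B\ni x}p_B$ is within $\varepsilon$ of $\ln\frac1{1-\rho}$.
- **(R3)** For every $W\subseteq X$, we have $\sum_{B\text{ active}}\big||B\cap W|-|W|/q\big|\le\varepsilon kQ$.

Let $G$ be the event that $p$ is regular, $Y=A$, at most $2\varepsilon k$ active curves are not useful, and every $c_B$ has at most $s^2$ points.

**Proposition 6.** $\Pr(G)\ge\exp(-mH(\rho)-O(\varepsilon m))$.

*Proof.* We first show that $p$ is regular with probability $1-o(1)$. The number of active curves has mean $k$ and variance at most $k$, and the expected number of unfair active curves is at most $\varepsilon^2k$. This gives (R1).

The sum in (R2) has mean $k\bar p/q=\ln\frac1{1-\rho}$, and its terms are independent and lie in $[0,2\bar p]$. By Chernoff's bound, (R2) fails with probability at most $2m\exp(-\Omega(\varepsilon^2/\bar p))=2m\exp(-\Omega(\sqrt Q/s))=o(1)$.

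For (R3) we use the matrix Chernoff bound [8, Theorem 1.1] in the following form. Suppose that independent positive semidefinite $m\times m$ matrices each have norm at most $K$, and that their expected sum has norm at most $\mu$. Then for $y\ge\mu$, their sum has norm at least $y$ with probability at most $m(e\mu/y)^{y/K}$.

Let $\chi_B=\mathbf 1_B-\frac1q\mathbf 1_X$, and consider $\sum_{B\text{ active}}\chi_B\chi_B^{\mathsf T}$. Each term has norm at most $Q$. By (1), the expected sum has norm at most $k/q\le Q$. So the sum has norm at most $Q\ln k$, except with probability at most $m(e/\ln k)^{\ln k}=o(1)$. When this and (R1) hold, the Cauchy–Schwarz inequality gives, for every $W$,

$$\sum_{B\text{ active}}|\langle\chi_B,\mathbf 1_W\rangle|\le\sqrt{2k\cdot Q\ln k\cdot m}\le\varepsilon kQ .$$

Now fix a regular $p$. The memberships of different points in the sets $c_B$ are independent. By (R2) and $\bar p\le\varepsilon$, each point lies outside $Y$ with probability $\prod_{B\ni x}(1-p_B)=1-\rho+O(\varepsilon)$. Hence

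$$\Pr(Y=A\mid p)=\exp(-mH(\rho)+O(\varepsilon m)).$$

Condition also on $Y=A$. Different points remain independent. A point of $A\cap B$ now lies in $c_B$ with probability $(2+o(1))p_B$, and it is private to $B$ with probability $(1+o(1))p_B$.

If $B$ is active and fair, then $|c_B|$ has mean $(1+o(1))p_BQ$, and the number of points private to $B$ has mean $(\frac12+o(1))p_BQ$. By Chernoff's bound, such a curve fails to be useful with probability $e^{-\Omega(s)}=o(\varepsilon)$. By Markov's inequality, with probability $1-o(1)$ at most $\varepsilon k$ fair active curves are not useful.

Finally, each $|c_B|$ has mean at most $3s$, so it exceeds $s^2$ with probability at most $2^{-s^2}=o(1/k)$. There are at most $2k$ active curves. Thus $\Pr(G\mid p,\,Y=A)=1-o(1)$, and the proposition follows. □

Let $\nu$ be the law, conditioned on $G$, of the pattern

$$\sigma=\{(B,c_B):B\text{ is useful}\}.$$

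Every pattern in its support has between $(1-3\varepsilon)k$ and $(1+\varepsilon)k$ pairs. Its sets are candidates, and they cover all but at most $2\varepsilon ks^2$ points of $A$.

**Proposition 7.** *The law $\nu$ and the variables $\xi_B$ satisfy the hypotheses of Proposition 5 with $n=2k$ and $t=\lceil\varepsilon^{1/3}k\rceil$.*

*Proof.* Patterns in the support have $\pi>0$ by Proposition 4, so it remains to check (3).

We first compare the auxiliary experiment with the offers. If $c$ is a candidate for $B$, then the beta integral gives

$$\Pr(c_B=c)\le\frac k{q^d}\cdot\frac{100}{\bar p}\int_0^1u^{|c|}(1-u)^{Q-|c|}\,du=\frac{100k}{q^d\,\bar p\,(Q+1)}\binom Q{|c|}^{-1}\le\frac{200k}{q^ds}\binom Q{|c|}^{-1}.$$

We have $m/d\ge\frac13k\log k$ and $k(k\log k)^{-d}=2^{-M(k,d)/k}\le2^{-20d}e^{-s}$. With Proposition 4, these give

$$\frac{\Pr(c_B=c)}{\Pr(\xi_B=c)}\le200k\Big(\frac{2000d}m\Big)^d\le200\Big(\frac{6000}{2^{20}}\Big)^de^{-s}\le e^{-s-4}. \tag{5}$$

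Fix a pattern $S$ with $j=|S|\ge t$ and $\nu(S\subseteq\sigma)>0$. Let $N=X\setminus A$, and let $R$ be the part of $A$ not covered by the sets of $S$. Write $z=|N|$ and $r=|R|$. Then

$$r\ge\rho m-1.01sj\qquad\text{and}\qquad r\ge0.49s\big((1-3\varepsilon)k-j\big). \tag{6}$$

The first bound holds because the sets of $S$ are candidates. For the second, take an outcome in $G$ with $S\subseteq\sigma$. The private points of the useful curves that do not occur in $S$ all lie in $R$.

If $G$ holds and $S\subseteq\sigma$, then the sets $c_B$ of the curves not occurring in $S$ cover $R$ and avoid $N$. We bound the probability that they do so, conditioned only on a regular $p$. Let $\sum'$ denote a sum over those curves, and put

$$\lambda_x={\sum_{B\ni x}}'p_B,\qquad\lambda=\frac1q{\sum_B}'p_B .$$

By (R3), every $W\subseteq X$ satisfies

$$\Big|\sum_{x\in W}(\lambda_x-\lambda)\Big|=\Big|{\sum_B}'p_B\big(|B\cap W|-|W|/q\big)\Big|\le2\bar p\,\varepsilon kQ=O(\varepsilon m).$$

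Taking $W=\{x:\lambda_x\ge\lambda\}$ and its complement gives $\sum_x|\lambda_x-\lambda|=O(\varepsilon m)$. The probability $\theta_x$ that one of these sets contains $x$ is $1-e^{-\lambda_x}+O(\varepsilon)$. So with $\theta=1-e^{-\lambda}$, we have $\sum_x|\theta_x-\theta|=O(\varepsilon m)$.

Put $\alpha=\theta+\sqrt\varepsilon$ and $\beta=1-\theta+\sqrt\varepsilon$. Then $\theta_x\le\alpha e^{|\theta_x-\theta|/\sqrt\varepsilon}$ and $1-\theta_x\le\beta e^{|\theta_x-\theta|/\sqrt\varepsilon}$. The weighted AM–GM inequality gives $\alpha^r\beta^z\le(\alpha+\beta)^{r+z}e^{-F(z,r)}$. Since $\alpha+\beta=1+2\sqrt\varepsilon$, the probability of covering $R$ and avoiding $N$ is

$$\prod_{x\in R}\theta_x\prod_{x\in N}(1-\theta_x)\le\exp\big(-F(z,r)+O(\sqrt\varepsilon\,m)\big).$$

Given $p$, this event is independent of the sets $c_B$ of the curves occurring in $S$. Averaging over $p$ therefore gives

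$$\Pr(G\text{ and }S\subseteq\sigma)\le\exp\big(-F(z,r)+O(\sqrt\varepsilon\,m)\big)\prod_{(B,c)\in S}\Pr(c_B=c).$$

Put $D=F(z,\rho m)-F(z,r)$, and recall that $F(z,\rho m)=mH(\rho)\le m\ln2=sk$. By Proposition 6 and (5),

$$\nu(S\subseteq\sigma)\le\pi(S)\exp\big(D-(s+4)j+O(\sqrt\varepsilon\,m)\big). \tag{7}$$

We bound $D$ in two cases, using $z=(\frac12+o(1))m$ and the values $F(0.5,0.21)=0.4311\ldots$ and $F(0.5,0.2)=0.4187\ldots$.

Case $j\le0.4k$: The function $y\mapsto F(z,\rho m)-F(z,\rho m-1.01sy)$ is convex and vanishes at $0$. At $y=0.4k$ we have $\rho m-1.01sy\ge0.21m$, so its value there is at most $(\ln2-0.43)m\le0.95s\cdot0.4k$. By convexity and the first bound in (6), $D\le0.95sj$. Also

$$\binom{2k}j\le(2e\varepsilon^{-1/3})^j\le e^{0.05sj}.$$

Case $j>0.4k$: The function $y\mapsto F(z,0.49sy)$ is concave and vanishes at $0$. At $y=0.6k$ we have $0.49sy\ge0.2m$, so its value there is at least $0.418m\ge s\cdot0.6k$. Hence $F(z,0.49sy)\ge sy$ for $0\le y\le0.6k$. Take $y=\max\{0,(1-3\varepsilon)k-j\}$. The second bound in (6) gives $D\le sk-sy\le sj+3\varepsilon sk$. Also

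$$\binom{2k}j\le(5e)^j\le e^{3j}.$$

In both cases, (7) yields

$$\binom{2k}j\frac{\nu(S\subseteq\sigma)}{\pi(S)}\le\exp\big(-j+O(\sqrt\varepsilon\,m)\big)\le e^{-t/2}\le(2k)^{-3},$$

because $\sqrt\varepsilon\,m=o(t)$ and $t=k^{1-o(1)}$. □

**Proposition 8.** *There is an absolute constant $k_0$ such that $f(k,d)\ge M(k,d)-23dk$ for all $k\ge k_0$ and all $d\ge2$.*

*Proof.* First let $d\le3\ln k$, and keep the notation above. Fix $A$ with $|\rho-\frac12|<(\ln k)^{-1/5}$. Apply Propositions 5 and 7 with $\Delta=\varepsilon^{1/8}k$. We have $\Delta\ge16t$ and $\Delta^2/(128t)\ge\varepsilon^{-1/12}k/256\ge m$.

So with probability at least $1-2e^{-m}$, the offers match all but at most $\Delta$ pairs of some pattern in the support of $\nu$. The matched sets are at most $(1+\varepsilon)k$ concepts of $C$. They lie inside $A$ and cover all but at most $(2\varepsilon k+\Delta)s^2$ of its points. Adding singletons expresses $A$ as a union of at most

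$$k+O(\varepsilon^{1/8}s^2k)\le k+k/\ln^2k$$

concepts.

There are at most $2^m$ such sets $A$, and Proposition 3 handles all other sets. So for some choice of the injections, every subset of $X$ is a union of at most $k+k/\ln^2k$ concepts. By Propositions 1 and 2,

$$f(K,d)\ge m\ge M(k,d)-20dk-q\qquad\text{for every integer }K\ge k+k/\ln^2k. \tag{8}$$

We now deduce the proposition for every $d\ge2$.

Case $d\le2\lceil\ln k\rceil$: Apply (8) with $k'=\lfloor k-2k/\ln^2k\rfloor$ in place of $k$, and with $K=k$. This is allowed because $d\le3\ln k'$ and $k'+k'/\ln^2k'\le k$. Since $M(k,d)-M(k',d)=O(dk/\ln k)$ and $q=o(k)$, we obtain $f(k,d)\ge M(k,d)-21dk$.

Case $d>2\lceil\ln k\rceil$: Write $d=d_1+\dots+d_h$ with $\lceil\ln k\rceil\le d_i\le2\lceil\ln k\rceil$, so that $h\le d/\ln k$. By Proposition 1 and the previous case,

$$f(k,d)\ge\sum_iM(k,d_i)-21dk=M(k,d)-(h-1)k\log k-21dk\ge M(k,d)-23dk .$$

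This covers all $d\ge2$. □

## 3 Limitations of $T_k(C)$ and $T_k(L)$

No class can improve on Proposition 8 by more than $O(dk)$. To see this, we repeat the counting argument of Blumer et al. [1], but disregard the order of the $k$ concepts. A *trace* on a set $P$ is the intersection of $P$ with a concept.

**Proposition 9.** *For all $k,d\ge2$, we have $f(k,d)\le M(k,d)+6dk$.*

*Proof.* Let $C$ be any class of VC dimension $d$, and suppose $T_k(C)$ shatters a set $P$ of $m$ points. We may assume $m\ge dk$. By Sauer's lemma, as used in [1], the number $n$ of traces of $C$ on $P$ is at most $(em/d)^d$.

Every subset of $P$ is a union of at most $k$ distinct traces. In particular $2^m\le2^n$, so $n\ge k$, and

$$2^m\le\sum_{i\le k}\binom ni\le\Big(\frac{en}k\Big)^k\le\Big(\frac ek\Big)^k\Big(\frac{em}d\Big)^{dk}.$$

With $x=m/(dk)$, this gives

$$x\le(1-1/d)\log k+\log x+2.2. \tag{9}$$

Since $\log x\le x/2+0.1$ for all $x>0$, we get $x\le2\log k+4.6\le8\log k$. Substituting into the right side of (9) gives $x\le(1-1/d)\log k+\log\log k+5.2$. □

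In particular, $f(k,2)=k\log k+2k\log\log k+O(k)$. The class $L$ of line segments in the plane, used in [2], has VC dimension $2$. It cannot reach this value on any point set.

**Proposition 10.** *The VC dimension of $T_k(L)$ is at most $k\log k+\frac{11}6k\log\log k+O(k)$.*

*Proof.* Suppose $T_k(L)$ shatters a set $P$ of $m$ points. We may assume that $k$ is large and $m\ge k\log k$. By Proposition 9, $m=(1+o(1))k\log k$.

Segments have at most $m^2$ traces on $P$. A trace with more than $2\log m+2$ points lies in a uniformly random subset of $P$ with probability less than $1/(4m^2)$. So at least half of all subsets $A\subseteq P$ contain no such trace and have $|A|\ge0.49m$.

Call a trace *long* if it has between $0.1\log k$ and $2\log m+2$ points. Write such a set $A$ as a union of at most $k$ distinct traces. Those that are not long cover at most $0.1k\log k$ points, and each long one covers at most $(2+o(1))\log k$. So at least $j=\lceil k/6\rceil$ of them are long.

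By the Szemerédi–Trotter theorem [9], for $2\le h\le\sqrt m$ the lines containing at least $h$ points of $P$ have $O(m^2/h^2)$ incidences with $P$. A long trace is determined by its line, its first point along that line, and its size. Hence the number of long traces is at most $n_1$ for some $n_1=O(m^2/\log k)$. Choosing $j$ long traces and at most $k-j$ further traces, we get

$$2^{m-1}\le\Big(\frac{en_1}j\Big)^j\Big(\frac{em^2}{k-j}\Big)^{k-j}\le2^{O(k)}\,(k\log^2k)^k\,(\log k)^{-k/6}.$$

Taking logarithms completes the proof. □

## 4 Discussion

Propositions 8 and 9 determine $f(k,d)$ up to an additive $O(dk)$. Taking complements gives the same formula for intersections of $k$ concepts.

What remains open is the coefficient of $dk$, which lies between $-23$ and $6$ for large $k$. We have not optimized either constant. Our $k_0$ is very large, so the lower bound says nothing new about small fixed $k$. Our class is also random, and it would be interesting to find an explicit class, or a natural geometric one, that attains both main terms when $d=2$.

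## 5 Acknowledgements

Several ideas used here come from earlier work. Eisenstat and Angluin [3] introduced random classes for this problem. Placing an independent random structure inside each set of an algebraic design is a device from Ramsey theory, used for example by Dudek and Rödl [10].

Condition (3) is a variant of the spread condition of Alweiss, Lovett, Wu and Zhang [11] and of Frankston, Kahn, Narayanan and Park [12]. The planting argument taken from [6] goes back to Achlioptas and Coja-Oghlan [13]. The overlap estimate in Proposition 7 is in the spirit of second moment calculations for group testing, such as those in [14].
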